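# WEIGHTED ℓ₁ MINIMIZATION WITHOUT THE WEIGHTS: THE PRICE OF CONVEX ADAPTATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Optimally weighted ℓ₁ minimization recovers a non-uniformly sparse signal from about $\alpha^*n$ Gaussian measurements, but its weights require the sparsity fraction of every block. We ask what a single convex program can do when it knows only the blocks. We exhibit a parameter-free norm that recovers any fixed signal with high probability from $(\alpha^*(2-\alpha^*)+o(1))n$ measurements, provided the average block length tends to infinity. This guarantee is sharp: for every rational $\alpha^*\in(0,1)$ there is a model on which no convex regularizer does better against worst-case magnitudes. We also determine the best convex threshold for equal blocks whose fractions are known up to relabeling. It has a variational formula in the limit of many blocks, and a closed form for two classes and any number of blocks.

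***Index Terms*—** weighted ℓ₁ minimization, compressed sensing, sorted ℓ₁ norm, adaptation, recovery threshold

## 1. INTRODUCTION

The number of Gaussian measurements that ℓ₁ minimization needs to recover a sparse vector is known exactly [2]. If the coordinates fall into blocks with different sparsity fractions, fewer suffice when the sparser blocks receive larger weights [1,3]. Krishnaswamy, Oymak and Hassibi [1] compute the best weights from a Gaussian width. They also propose an approximation in which the weight of a block depends only on that block's own sparsity. The exact optimal weights share this feature [5].

This suggests that each block might be made to select its own weight. We therefore consider

$$\min f(\mathbf x)\quad\text{subject to}\quad \mathbf{Ax}=\mathbf{As},\tag{1}$$

where $\mathbf A$ is $m\times n$ with i.i.d. standard Gaussian entries and $f:\mathbb R^n\to\mathbb R$ is convex. The function $f$ is chosen before $\mathbf A$ and $\mathbf s$. It may use the partition, but it is not told which blocks are the sparse ones. How close can (1) come to the threshold $\alpha^*$ of optimally weighted ℓ₁ minimization?

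**Contributions:** We assign weights by rank within each block, using half-normal quantiles. For long blocks of arbitrary sizes and sparsities, this one norm has threshold at most $\alpha^*(2-\alpha^*)$ (Theorem 4.1). Thus ignorance of the fractions costs at most a factor of two. No convex regularizer can improve this guarantee at any rational value of $\alpha^*$ (Theorem 4.2).

We then suppose that the blocks are equal and that the fractions are known but their order is not. As the number of blocks grows, the best convex threshold converges to an explicit variational expression, achieved by applying one symmetric function to every block (Theorem 4.3). For two classes with fractions in $(0,1)$, we obtain a closed form and a criterion for when no convex regularizer beats regular ℓ₁ (Theorem 4.4). Both examples plotted in [1] meet this criterion. All our lower bounds concern worst-case magnitudes of the non-zero entries.

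Section 2 describes the model and Section 3 collects the tools. Section 4 contains the analysis, and Section 5 compares the results with earlier work.

## 2. SIGNAL MODEL

**Definition 2.1 (Profile)** *Partition $\{1,\dots,n\}$ into $u$ blocks of sizes $n_i=\gamma_in$. A vector $\mathbf s$ has profile $\boldsymbol\beta=(\beta_1,\dots,\beta_u)$ if its $i$'th block $\mathbf s^i$ has exactly $k_i=\beta_in_i$ non-zero entries.*

We say that (1) *recovers* $\mathbf s$ if $\mathbf s$ is its unique solution. Thresholds refer to the linear regime: $u$ and the rational numbers $\gamma_i,\beta_i$ are fixed, and $n\to\infty$ through values making all counts integers.

**Definition 2.2 (Convex threshold)** *The threshold of a sequence $f=f_n$ over a finite set of profiles is the infimum of those $\alpha$ for which, with $m=\lceil\alpha n\rceil$, the recovery probability tends to one uniformly over signals with these profiles. For equal blocks, $\alpha_{\rm cvx}(\boldsymbol\beta)$ is the infimum, over all convex $f$, of the threshold over the permutations of $\boldsymbol\beta$.*

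Let $X$ be the magnitude of a standard Gaussian, with distribution function $F$ and density $\varphi$, so that $\varphi'(t)=-t\varphi(t)$. Put

$$M(t)=\mathbb E(X-t)_+=\varphi(t)-t(1-F(t)),$$

$$\psi(\beta,t)=\beta(1+t^2)+(1-\beta)\mathbb E(X-t)_+^2,\qquad \delta(\beta)=\inf_{t\ge0}\psi(\beta,t).$$

Then $\delta(0)=0$ and $\delta(1)=1$. For $0<\beta<1$, the minimizer $t=t(\beta)$ satisfies

$$\beta t=(1-\beta)M(t),\qquad \delta(\beta)=1-(1-\beta)F(t).\tag{2}$$

The second identity follows from the first and from $\mathbb E(X-t)_+^2+tM(t)=1-F(t)$.

We describe rank-dependent weights by functions in $L^2(0,1)$. Let $\mathcal M$ be the cone of non-negative non-increasing functions, and let $\mathcal M_b$ consist of those vanishing on $(b,1)$. Identify a vector in $\mathbb R^L$ with a step function on $L$ equal intervals, and write $\mathbf x^\downarrow$ for its magnitudes in decreasing order. For $v\in\mathcal M$, define

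$$N_v(\mathbf x)=L\langle v,\mathbf x^\downarrow\rangle=\sum_{j=1}^L\bar v_jx_j^\downarrow,\qquad \bar v_j=L\int_{(j-1)/L}^{j/L}v.$$

This is a sorted ℓ₁ norm [7] when $v\ne0$. Finally, let $q(s)=F^{-1}(1-s)$, so that $\|q\|=1$, and set

$$q_\beta(s)=q\Big(\frac{s-\beta}{1-\beta}\Big)\mathbf 1_{\{s>\beta\}},\qquad J_\beta(v)=\beta+\|q_\beta-v\|^2=1-2\langle q_\beta,v\rangle+\|v\|^2.$$

## 3. MAIN THEOREMS

We use two known results. For a closed convex cone $C\subset\mathbb R^n$ with polar $C^\circ$, its statistical dimension is $\Delta(C)=\mathbb E\operatorname{dist}^2(\mathbf g,C^\circ)$, where $\mathbf g$ is standard Gaussian.

**Theorem 3.1 (Phase transition [6])** *Let $0<\eta<1$. The probability that $C\cap\ker\mathbf A=\{0\}$ is at least $1-\eta$ if $m\ge\Delta(C)+\sqrt{8n\log(4/\eta)}$, and at most $\eta$ if $m\le\Delta(C)-\sqrt{8n\log(4/\eta)}$.*

**Theorem 3.2 (Optimal weights [2,4,5])** *Regular ℓ₁ minimization has threshold $\delta(\sum_i\gamma_i\beta_i)$. For a known profile, the best block weights are $t(\beta_i)$, understood as limits when $\beta_i\in\{0,1\}$, and their threshold is*

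$$\alpha^*=\sum_i\gamma_i\delta(\beta_i).$$

We also need three standard facts.

**(F1)** The projection of a standard Gaussian vector onto $\{x_1\ge\dots\ge x_k\}$ has expected squared norm $\sum_{j\le k}1/j$ [6].

**(F2)** For standard Gaussian $\mathbf g\in\mathbb R^N$, let $e_N=\mathbb E\|\mathbf g^\downarrow-q\|^2=2-2\mathbb E\langle\mathbf g^\downarrow,q\rangle$. Then $e_N\to0$, by convergence of empirical quantiles and Fatou's lemma.

**(F3)** The cone $\mathcal M$ is weakly closed, and each $J_\beta$ is weakly lower semicontinuous with bounded sublevel sets. Consider minimizing a finite positive combination of terms $J_{\beta_i}(v_i)$ over $v_i\in\mathcal M$, subject to constraints $\langle\zeta_{il},v_i-v_l\rangle\ge0$. Taking weak limits of minimizers shows that the optimal value is lower semicontinuous under norm convergence of the $\zeta_{il}$.

## 4. ANALYSIS OF THE RECOVERY THRESHOLD

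For a Gaussian vector $\mathbf g$ and a given support, let $\hat g_i$ be the step function equal to zero on $(0,\beta_i]$ and listing thereafter the off-support magnitudes of $\mathbf g^i$ in decreasing order. Then

$$n_i\,\mathbb E\|\hat g_i-q_{\beta_i}\|^2=(n_i-k_i)e_{n_i-k_i}.\tag{3}$$

Let $E$ be the sum of (3) over all blocks. By (F2), for each $\epsilon>0$ there is a constant $C_\epsilon$ with $E\le\epsilon n+C_\epsilon u$.

### 4.1. Upper bound for blockwise regularizers

**Lemma 4.1** *Let $f(\mathbf x)=\sum_ih_i(\mathbf x^i)$ be a sum of convex functions. Suppose that $v_i\in\mathcal M$ satisfy $N_{v_i}\le h_i$, with equality at $\mathbf s^i$. Then the closed descent cone $C$ of $f$ at $\mathbf s$ obeys*

$$\sqrt{\Delta(C)}\le\Big(\sum_in_iJ_{\beta_i}(v_i)\Big)^{1/2}+\sqrt E.$$

*Proof.* In block $i$, place the first $k_i$ weights of $N_{v_i}$ on the support, following the order and signs of $\mathbf s^i$. Place the others off the support, following the order and signs of $\mathbf g^i$. The resulting vector $\mathbf p$ satisfies $\mathbf p^T\mathbf x\le f(\mathbf x)$, with equality at $\mathbf s$. Hence $\mathbf p\in C^\circ$.

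Its entries on the support are deterministic, so

$$\mathbb E\|\mathbf g-\mathbf p\|_2^2=\sum_in_i\big(\beta_i+\mathbb E\|\hat g_i-\bar v_i\|^2\big),$$

where $\bar v_i$ is the step-function average of $v_i$. Averaging is an orthogonal projection that fixes $\hat g_i$, so $\|\hat g_i-\bar v_i\|\le\|\hat g_i-v_i\|$. Minkowski's inequality and (3) finish the proof. ∎

### 4.2. One norm for every profile

The next inequality compares the fixed weights $q$ with the optimally tuned constant weight, at every sparsity at once.

**Lemma 4.2** *For all $\beta\in[0,1]$, $\ \langle q_\beta,q\rangle\ge1-\delta(\beta)$.*

*Proof.* Equality holds at the endpoints. Otherwise put $\theta=1-\beta$ and $I(p)=\varphi(F^{-1}(p))$. Then $I'=-F^{-1}$ and $(F^{-1})'=1/I$. A change of variable and an integration by parts give

$$\langle q_\beta,q\rangle=\theta\int_0^1F^{-1}(p)F^{-1}(\theta p)\,dp=\theta^2\int_0^1\frac{I(p)}{I(\theta p)}\,dp.\tag{4}$$

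**Step 1: a lower bound on (4).** The derivative of $\varphi/(1-F^2)$ has the sign of $r(t)=2F\varphi/t-(1-F^2)$. Since $F>t\varphi$,

$$r'(t)=2\varphi(t\varphi-F)/t^2<0.$$

Also $r(\infty)=0$, so $r>0$. Therefore $I(p)/(1-p^2)$ is increasing, and (4) is at least $\theta H(\theta)$, where

$$H(\theta)=\theta\int_0^1\frac{1-p^2}{1-\theta^2p^2}\,dp=\frac1\theta-\frac{1-\theta^2}{\theta^2}\operatorname{artanh}\theta.$$

By (2), it remains to show that $P(\theta):=F(t(1-\theta))\le H(\theta)$.

**Step 2: a differential comparison.** Equation (2) reads $1/\theta=F+\varphi/t$. Differentiating gives $P'=t^2/\theta^2=(\varphi+tF)^2$. Consequently,

$$\frac d{d\theta}\,\frac{\theta^2(H-P)}{1-\theta^2}=\frac{\theta^2}{(1-\theta^2)^2}\Big(2-\frac{2P}\theta-(1-\theta^2)P'\Big)=\frac{\theta^2(t^2+2)}{(1-\theta^2)^2}R(t),\tag{5}$$

where

$$R(t)=1-F^2-\frac{\varphi^2+2\varphi F\,(t+1/t)}{t^2+2}.$$

Using $F'=\varphi$ and $\varphi'=-t\varphi$, we find

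$$R'(t)=-\frac{2\varphi\,[(t^2-2)F+2t\varphi]}{t^2(t^2+2)^2}.$$

The bracket vanishes at zero and has derivative $t(2F-t\varphi)>0$. Thus $R$ decreases to $R(\infty)=0$, and so $R>0$. The function differentiated in (5) vanishes as $\theta\to0$. It is therefore positive, which proves $P\le H$. ∎

Now take $f(\mathbf x)=\sum_iN_q(\mathbf x^i)$. In a block of length $L$, the entry of rank $j$ receives the weight

$$L\big[\varphi(q(j/L))-\varphi(q((j-1)/L))\big],\qquad\text{with }\varphi(q(0))=0.$$

Let $c=1-\alpha^*$. If $c=0$, then $m\ge n$ measurements trivially suffice. Otherwise, multiplying $f$ by $c$ does not change (1), and Lemma 4.1 applies with $v_i=cq$. By Lemma 4.2,

$$\sum_i\gamma_iJ_{\beta_i}(cq)=1-2c\sum_i\gamma_i\langle q_{\beta_i},q\rangle+c^2\le1-c^2=\alpha^*(2-\alpha^*).$$

When $n/u$ is large enough, it follows that $\Delta(C)\le n(\alpha^*(2-\alpha^*)+\epsilon/2)$. Theorem 3.1 gives our main result.

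**Theorem 4.1 (Universal norm)** *For every $\epsilon>0$ there is an $L_0$ with the following property. Take any partition with $n/u\ge L_0$ and any signal $\mathbf s$, and compute $\alpha^*$ from the profile of $\mathbf s$. If*

$$m\ge n\big(\alpha^*(2-\alpha^*)+\epsilon\big),$$

*then (1) with $f(\mathbf x)=\sum_iN_q(\mathbf x^i)$ recovers $\mathbf s$ with probability at least $1-4e^{-\epsilon^2n/32}$.*

### 4.3. Lower bound for all convex regularizers

From now on, all blocks have length $L=n/u$.

**Lemma 4.3** *For any choice of $\xi_i\in\mathcal M_{\beta_i}$,*

$$\alpha_{\rm cvx}(\boldsymbol\beta)\ge B(\xi):=\min\Big\{\frac1u\sum_iJ_{\beta_i}(v_i):\ v_i\in\mathcal M,\ \ \langle\xi_i-\xi_l,v_i-v_l\rangle\ge0\ \ \forall i,l\Big\}.$$

*Proof.* Construct $\mathbf z\in\mathbb R^n$ as follows. In block $i$, take the step-function average of $\xi_i$ and add $(k_i-j+1)/L^2$ to entry $j\le k_i$. The first $k_i$ entries are positive and strictly decreasing, the others vanish, and $\mathbf z^i\to\xi_i$ in $L^2$.

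Let $G$ be the group generated by sign changes, permutations within blocks and exchanges of whole blocks. Given $f$, let $\mathbf s$ maximize $f$ over the orbit $G\mathbf z$. Its profile is a permutation of $\boldsymbol\beta$. By convexity, the descent cone of $f$ at $\mathbf s$ contains an orthogonal image of the polyhedral cone

$$C=\operatorname{cone}\{U\mathbf z-\mathbf z:U\in G\}.$$

By Theorem 3.1, it suffices to prove $\liminf\Delta(C)/n\ge B(\xi)$.

Every $\mathbf p\in C^\circ$ satisfies $\mathbf p^T\mathbf z\ge\mathbf p^TU\mathbf z$ for all $U\in G$. Sign changes and transpositions show that the first $k_i$ entries of $\mathbf p^i$ are non-negative, non-increasing, and at least as large as all remaining magnitudes in that block. Put $v_i=(\mathbf p^i)^\downarrow$. Exchanging blocks $i$ and $l$, and then aligning signs and order with $\mathbf p$, gives

$$\langle\mathbf z^i-\mathbf z^l,v_i-v_l\rangle\ge0.\tag{6}$$

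Take $\mathbf p$ to be the projection of $\mathbf g$ onto $C^\circ$, so that $\|\mathbf p\|_2\le\|\mathbf g\|_2$. Let $S$ be the support of $\mathbf z$. The rearrangement inequality yields

$$\|\mathbf g-\mathbf p\|_2^2\ge\|\mathbf g_S\|_2^2-2\mathbf g_S^T\mathbf p_S+L\sum_i\|\hat g_i-v_i\|^2.$$

The vector $\mathbf p_S$ is monotone in each block. Hence (F1) bounds $\mathbf g_S^T\mathbf p_S$ above by $O_P(\sqrt{n\log n})$. Moreover $\|\mathbf g_S\|_2^2=\sum_ik_i+o_P(n)$, and $\sum_i\|v_i\|^2=O_P(1)$. Using (3) and (6), we obtain

$$\frac1n\|\mathbf g-\mathbf p\|_2^2\ge\frac1u\sum_iJ_{\beta_i}(v_i)-o_P(1)\ge B(\mathbf z^1,\dots,\mathbf z^u)-o_P(1).$$

The left side is non-negative, so (F3) gives the required bound on its expectation. ∎

Suppose a fraction $\rho$ of the blocks are full and the rest are empty. Then $\alpha^*=\rho$. Choose $\xi_i=q$ on the full blocks and $\xi_i=0$ elsewhere. For feasible $(v_i)$, let $c$ be the smallest value of $\langle q,v_i\rangle$ among the full blocks.

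On full blocks, $J_1(v_i)\ge1+c^2$. On empty blocks, the constraints give $\langle q,v_l\rangle\le c$, so $J_0(v_l)\ge(1-c)_+^2$. Therefore

$$B(\xi)\ge\min_{c\ge0}\big\{\rho(1+c^2)+(1-\rho)(1-c)_+^2\big\}=\rho(2-\rho).$$

Together with Theorem 4.1, this proves the following.

**Theorem 4.2 (Sharpness)** *For every rational $\rho\in(0,1)$, there is a profile on equal blocks with $\alpha^*=\rho$ and $\alpha_{\rm cvx}=\rho(2-\rho)$. In particular, two is the smallest factor by which a convex regularizer can be guaranteed to approximate $\alpha^*$ on all profiles.*

### 4.4. Known fractions in unknown order

Suppose a proportion $\pi_j>0$ of the blocks have fraction $b_j$, for $1\le j\le r$. Write $v'\succeq_b v$ if $\langle\zeta,v'-v\rangle\ge0$ for all $\zeta\in\mathcal M_b$. Equivalently, $\int_0^\tau v'\ge\int_0^\tau v$ for all $\tau\le b$.

A *menu with costs* $C_1,\dots,C_r$ is a non-empty weakly compact set $\mathcal V\subset\mathcal M$ with the following property: for every $v\in\mathcal V$ and every $j$, some $v'\in\mathcal V$ satisfies

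$$v'\succeq_{b_j}v,\qquad J_{b_j}(v')\le C_j.$$

Let $V$ be the infimum of $\sum_j\pi_jC_j$ over all menus.

**Theorem 4.3 (Any number of classes)** *The infimum $V$ is attained. For an optimal menu and every $u$ with all $\pi_ju$ integers, the regularizer*

$$f(\mathbf x)=\sum_i\max_{v\in\mathcal V}N_v(\mathbf x^i)$$

*has threshold at most $V$ over all orderings of the blocks. Moreover, $\alpha_{\rm cvx}\to V$ as $u\to\infty$, where $n\to\infty$ first.*

*Proof.* Fix any menu and a block of class $j$. Let $v$ attain the maximum at $\mathbf s^i$, and take the corresponding $v'$. Since $(\mathbf s^i)^\downarrow\in\mathcal M_{b_j}$, this $v'$ also attains the maximum. Lemma 4.1 and Theorem 3.1 bound the threshold by $\sum_j\pi_jC_j$. We prove the converse in four steps.

**Step 1: finite trees.** Consider non-empty words $\nu$ in $\{1,\dots,r\}$. Write $\nu^-$ for $\nu$ without its last letter. If that letter is $j$, put $b_\nu=b_j$. For words of length at most $D$, let $\mathcal C$ be the cone of families $(v_\nu)$ in $\mathcal M$ with $v_\nu\succeq_{b_\nu}v_{\nu^-}$ whenever $|\nu|\ge2$. Define

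$$V_D=\inf_{v\in\mathcal C}\sum_j\pi_j\max_{\nu\text{ ends in }j}J_{b_j}(v_\nu)\le1.$$

Near-minimizers have maxima and norms bounded independently of $D$. Along a diagonal subsequence, the maxima converge to numbers $C_j$, and every $v_\nu$ converges weakly. The weak closure of the limiting family is a menu with these costs, since $v_{\nu j}$ serves as $v'$ for $v_\nu$ and this property passes to weak limits. Its total cost is at most $\sup_DV_D$.

It now suffices to show $\liminf_u\alpha_{\rm cvx}\ge V_D$ for each $D$. This will also show that the menu just constructed is optimal.

**Step 2: masses.** Fix $\epsilon>0$. The maxima in $V_D$ can be written as a maximum over masses $\mu_\nu\ge0$ whose sum over words ending in $j$ is $\pi_j$. The set of such masses is compact and convex, so the minimax theorem [15] applies. After a small perturbation, it gives strictly positive masses with

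$$\min_{v\in\mathcal C}\sum_\nu\mu_\nu J_{b_\nu}(v_\nu)\ge V_D-\epsilon.\tag{7}$$

**Step 3: one constraint per edge.** Give the families $(v_\nu)$ the inner product weighted by $\mu$, and let $Q=(q_{b_\nu})$. Up to an additive constant, (7) is $\operatorname{dist}^2(Q,\mathcal C)$.

Let $\mathcal D$ consist of all sums of an element polar to the product of the cones $\mathcal M$ and a functional

$$v\mapsto-\sum_{|\nu|\ge2}\langle\zeta_\nu,v_\nu-v_{\nu^-}\rangle,\qquad\zeta_\nu\in\mathcal M_{b_\nu}.$$

This is a convex cone with polar $\mathcal C$. Its closure is therefore $\mathcal C^\circ$, and

$$\operatorname{dist}^2(Q,\mathcal C)=\sup_{d\in\mathcal D}\big(2\langle d,Q\rangle-\|d\|^2\big).$$

Choose $d$ within $\epsilon$ of the supremum, with associated functions $\zeta_\nu$. Any family in $\mathcal M$ that merely satisfies $\langle\zeta_\nu,v_\nu-v_{\nu^-}\rangle\ge0$ has $\langle d,v\rangle\le0$. Hence $\|Q-v\|^2\ge2\langle d,Q\rangle-\|d\|^2$. With only these constraints, the minimum in (7) is still at least $V_D-2\epsilon$.

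Put $\zeta_\nu=0$ for words of length one. By (F3), for large $Z$ the minimum is at least $V_D-3\epsilon$ under the perturbed constraints

$$\langle\zeta_\nu-\zeta_{\nu^-}/Z,\ v_\nu-v_{\nu^-}\rangle\ge0.\tag{8}$$

**Step 4: a hard signal.** For large $u$, assign each block of class $j$ to a word ending in $j$, so that word $\nu$ receives at least $(1-\epsilon)\mu_\nu u$ blocks. Give these blocks $\xi_i=Z^{|\nu|}\zeta_\nu$.

Take any family feasible in Lemma 4.3, and average it over the blocks of each word. The averages satisfy (8). Since $J_\beta$ is convex and non-negative, $B(\xi)\ge(1-\epsilon)(V_D-3\epsilon)$. Let $\epsilon\to0$. ∎

### 4.5. Two classes

Let a proportion $\rho\in(0,1)$ of the blocks have fraction $a$ and the rest have fraction $b$, where $0<b<a<1$. Put $\sigma=1-\rho$, $\bar\beta=\rho a+\sigma b$ and $\bar t=t(\bar\beta)$. We define two levels $\lambda\le\Lambda$.

*Case I:* $\sigma t(b)\le\bar t$. Set $\lambda=\Lambda=\bar t$.

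*Case II:* $\sigma t(b)>\bar t$. Set $\Lambda=\sigma t(b)$, and let $\lambda\in(0,\Lambda)$ be the root of

$$\Gamma(\lambda)=(\bar\beta-b)\lambda+\sigma(1-b)M(\lambda/\sigma)-(1-\bar\beta)M(\lambda).$$

The root exists and is unique. Indeed, $\Gamma(0)=-\rho(1-a)M(0)<0$, while (2) gives $\Gamma(\Lambda)=\bar\beta\Lambda-(1-\bar\beta)M(\Lambda)>0$. Also $\Gamma'=(1-b)F(\lambda/\sigma)-(1-\bar\beta)F(\lambda)>0$.

Define $\omega=\Lambda$ on $(0,b]$ and $\omega=\min\{\Lambda,\max\{\lambda,\sigma q_b\}\}$ on $(b,1)$.

**Theorem 4.4 (Two classes)** *For every $u$ with $\rho u$ an integer, the norm $\sum_iN_\omega(\mathbf x^i)$ is optimal among convex regularizers, and*

$$\alpha_{\rm cvx}=1-(1-\bar\beta)F(\lambda)-\sigma^2(1-b)\big[F(\Lambda/\sigma)-F(\lambda/\sigma)\big].\tag{9}$$

*Regular ℓ₁ minimization is optimal if and only if $(1-\rho)\,t(b)\le t(\bar\beta)$.*

*Proof.* Write $\Phi(v)=\rho J_a(v_a)+\sigma J_b(v_b)$. For $\beta\in\{a,b\}$, let $v_\beta^*$ equal $\omega$ on $(0,\beta]$ and $\min\{\omega,q_\beta\}$ afterwards. Lemma 4.1 bounds the threshold of the stated norm by $\Phi(v^*)$.

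For the converse, put

$$\tau=a-(1-a)M(\lambda)/\lambda,\qquad\xi=\omega\mathbf 1_{(0,\tau]},\qquad d_\beta=q_\beta-v_\beta^*,$$

$$r_1=\rho(d_a+\xi),\qquad r_2=\sigma d_b-\rho\xi.$$

We claim that $0<\tau<a$, that $\omega=\lambda$ on $(\tau,1)$, and that for $l=1,2$,

$$\int_0^sr_l\le0\quad(0\le s\le1),\qquad\langle r_l,\omega\rangle=0.\tag{10}$$

Given the assertions about $\tau$, the claim for $r_1$ is immediate. This function is zero on $(0,\tau]$, equals $-\rho\lambda$ on $(\tau,a]$, is non-negative afterwards, and has integral zero by the choice of $\tau$. It remains to treat $\tau$ and $r_2$.

*Case I.* Here $\omega$ is constant and $\tau=(a-\bar\beta)/(1-\bar\beta)$. By (2), $r_1+r_2$ has integral zero, so $r_2$ does too. The partial integral of $r_2$ is non-positive for $s\le b$, since $r_2\le0$ there. It is also non-positive for $s\ge\max\{b,\tau\}$, since $r_2\ge0$ beyond that point. For $b<s<\tau$, it equals

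$$-b\bar t+\int_b^s\big[\sigma(q_b-\bar t)_+-\rho\bar t\big]\le-b\bar t+\sigma(1-b)M(\bar t/\sigma)\le0.$$

We used $\sigma(x-\bar t)_+-\rho\bar t\le(\sigma x-\bar t)_+$ and $\bar t/\sigma\ge t(b)$.

*Case II.* Let $s_0>b$ solve $\sigma q_b(s_0)=\lambda$. The equation $\Gamma(\lambda)=0$ rearranges to

$$\rho\lambda(\tau-s_0)=\sigma\int_{s_0}^1(q_b-\lambda)_+.\tag{11}$$

Thus $s_0<\tau<a$, and $\omega=\lambda$ beyond $s_0$.

On $(0,b]$ we have $r_2=-\Lambda$, and on $(b,s_0]$ we have $r_2=(\sigma q_b-\Lambda)_+$. These parts cancel by (2), and $\omega=\Lambda$ wherever they are non-zero. On $(s_0,\tau]$ we have $r_2=\sigma(q_b-\lambda)_+-\rho\lambda\le0$, and afterwards $r_2\ge0$. These parts cancel by (11). This proves (10).

The first condition in (10) implies $\langle r_l,v\rangle\le0$ for every $v\in\mathcal M$. Hence any pair in $\mathcal M$ with $\langle\xi,v_a-v_b\rangle\ge0$ satisfies

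$$\rho\langle d_a,v_a\rangle+\sigma\langle d_b,v_b\rangle=\langle r_1,v_a\rangle+\langle r_2,v_b\rangle-\rho\langle\xi,v_a-v_b\rangle\le0.$$

At $v^*$, the left side is $\langle r_1+r_2,\omega\rangle=0$, because $v_\beta^*=\omega$ wherever $d_\beta\ne0$. Expanding the squares gives

$$\Phi(v)\ge\Phi(v^*)+\rho\|v_a-v_a^*\|^2+\sigma\|v_b-v_b^*\|^2.\tag{12}$$

Apply Lemma 4.3 with $\xi$ on the dense blocks and zero elsewhere, and average within each class. By (12), $\alpha_{\rm cvx}=\Phi(v^*)$.

The orthogonality at $v^*$ also gives $\Phi(v^*)=1-\rho\langle q_a,v_a^*\rangle-\sigma\langle q_b,v_b^*\rangle$. For Lipschitz $h$ with $h(0)=0$, integration by parts gives $\mathbb E[Xh(X)]=\mathbb Eh'(X)$. Therefore

$$\langle q_a,v_a^*\rangle=(1-a)F(\lambda),$$

$$\langle q_b,v_b^*\rangle=(1-b)\big[F(\lambda)+\sigma F(\Lambda/\sigma)-\sigma F(\lambda/\sigma)\big],$$

which proves (9).

In Case I, the optimal norm is a multiple of ℓ₁. In Case II, build a pair $v$ as we built $v^*$, with the constant $\bar t$ in place of $\omega$. It satisfies the constraint, has $\Phi(v)=\delta(\bar\beta)$, and differs from $v^*$ on $(0,b]$. Then (12) gives $\alpha_{\rm cvx}<\delta(\bar\beta)$. ∎

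## 5. RESULTS

**Comparison with previous work:** The weights in [1,3,4,5] require the profile. Sorted ℓ₁ norms with Gaussian quantile weights come from [7], and Su and Candès [8] proved that they adapt to unknown sparsity when the sparsity fraction tends to zero. For a single block in the linear regime, they do not improve the ℓ₁ threshold on signals without ties [9]. Theorem 4.1 instead competes with optimal block weights, at all fractions simultaneously, with a sharp guarantee.

The value $\rho(2-\rho)$ is the known long-block threshold of ℓ₂/ℓ₁ minimization for full and empty blocks [13]. Theorem 4.1 shows that the same function of $\alpha^*$ is achievable for every profile by one norm. Sparse group lasso bounds [14] treat sparse active blocks among empty ones, up to constants.

The use of convex hulls of orbits in Lemma 4.3 follows the atomic-norm viewpoint of [10]. Celentano and Montanari [11] prove barriers for convex penalties invariant under all coordinate permutations, when the empirical distribution of the signal is known. Traonmilin, Gribonval and Vaiter [12] optimize regularizers under restricted-isometry criteria, including sparsity in known levels. Our lower bounds impose no symmetry on $f$ and concern Gaussian thresholds with unknown block labels.

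### 5.1. Numerical examples and conclusion

Solving (2) numerically for the two examples in Figure 1 of [1], where $\rho=1/2$, gives the following rounded values.

| $(a,b)$ | $(1-\rho)t(b)$ | $t(\bar\beta)$ | $\alpha^*$ | $\alpha_{\rm cvx}=\delta(\bar\beta)$ |
|---|---|---|---|---|
| $(0.65,\,0.1)$ | 0.57 | 0.58 | 0.62 | 0.73 |
| $(0.4,\,0.05)$ | 0.70 | 0.81 | 0.48 | 0.55 |

In both examples, forgetting which block is denser removes the entire benefit of weighting, for every convex regularizer.

With stronger contrast, much of the benefit survives. Take twenty equal blocks, one full and the others with fraction $0.001$. Regular ℓ₁ has threshold about $0.207$, and optimal weights give about $0.059$. The norm of Theorem 4.1 needs at most about $0.115$ without knowing either the fractions or the location of the full block.

The worst-case price of using one convex program without the profile is therefore exactly the map $\alpha^*\mapsto\alpha^*(2-\alpha^*)$. For three or more classes, the general formula for $\alpha_{\rm cvx}$ proved here holds in the limit of many blocks; its value for a fixed number of blocks remains open.
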